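\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lat}{\mathcal L}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\done}{\hfill$\#$}

\begin{document}

\title{The Region of Parameters for D-optimal Boundary Designs
under Logit and Probit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider main-effects logit and probit models with $k$ continuous factors in
$[-1,1]$. We study the region of regression coefficients for which a locally
D-optimal approximate design can be supported on the vertices of the cube. Tong,
Volkmer and Yang (2014) characterized this region for two factors and found
numerically that a section of it has five pieces. We show that, as $k\to\infty$,
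the supremum of the slopes in the region is $k^{(1/2+o(1))k}$, and that the region
has at least $2^{k^2-O(k\log k)}$ connected components. Both statements remain
true when the intercept is fixed at zero. The lower bounds come from a method for
constructing two-level designs whose correlations are prescribed exactly and whose
linear predictor takes only two values.
\end{abstract}

\section{Introduction}

In a main-effects model for a binary response $Y$, a link function maps $E(Y)$ to
the linear predictor
$$\eta(x)=\beta_0+\beta_1x_1+\cdots+\beta_kx_k .$$
Each factor ranges over an interval, which we scale to $[-1,1]$. The information
matrix depends on $\beta=(\beta_0,\ldots,\beta_k)'$, and a locally D-optimal design
maximizes its determinant at an assumed $\beta$ (Chernoff, 1953). We call a design
supported on $\{-1,1\}^k$ a {\it boundary design}. Let $\R_k$ be the set of $\beta$
for which some boundary design is D-optimal among all approximate designs on
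$[-1,1]^k$. These are the coefficients at which nothing is lost by running each
factor at its two extreme levels.

One line of work takes the two levels as given and optimizes the allocation (Yang,
Mandal and Majumdar, 2016). Another optimizes the levels as well. Small effects
lead to designs close to those for linear models (Cox, 1988), while a steep
response in one factor moves the optimal levels into the interior. Sitter and
Torsney (1995), for two factors, and Yang, Zhang and Huang (2011), for any number,
obtained optimal designs on two hyperplanes $\eta=\pm c$ when one factor is
unrestricted. Atkinson and Woods (2015) review these results.

Tong, Volkmer and Yang (2014) joined the two lines for $k=2$. Their Theorem~5 is a
necessary and sufficient condition for $\beta\in\R_2$. With the help of an analytic
allocation they plotted sections of $\R_2$, and the section at $\beta_0=-0.5$ has
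five pieces. Their plots raise two questions about any extension to $k$ factors,
which the works above do not address. How steep can the response be while a
boundary design is still optimal? How many pieces must a description of the region
account for?

For logit and probit links we answer the first question up to a factor $k^{o(k)}$
and give a lower bound for the second. Put
$$\rho_k=\sup\Big\{\max_{1\le j\le k}|\beta_j| : \beta\in\R_k\Big\}.$$
We prove that $\rho_k=k^{(1/2+o(1))k}$ and that $\R_k$ has at least
$2^{k^2-O(k\log k)}$ components. The first rate is familiar from the weights of
threshold gates (H{\aa}stad, 1994) and the inverses of binary matrices (Alon and
V\~u, 1997). Those constructions give linearly independent vertices lying extremely
close to a hyperplane through the origin. Our optimality certificate also needs a
distribution on such vertices whose $k(k-1)/2$ correlations take prescribed values
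exactly. Meeting this requirement is the main task, and we use a different
construction for it.

Section~\ref{sec:upper} gives the upper bound on $\rho_k$.
Section~\ref{sec:method} reduces the construction of optimal boundary designs to a
problem about congruences. Section~\ref{sec:slopes} solves that problem with a
very large modulus and obtains the lower bound on $\rho_k$.
Section~\ref{sec:pieces} solves it for many different congruences and counts
components. The lemmas are proved in the Appendix.

\section{An Upper Bound on the Slopes}\label{sec:upper}

Let $f(x)=(1,x')'$. A design with proportions $p_i>0$ at finitely many points
$x^{(i)}$ has information matrix $M=\sum_i p_i\nu(\eta_i)f_if_i'$, where
$f_i=f(x^{(i)})$ and $\eta_i=\eta(x^{(i)})$. For the logit and probit links,
respectively,
$$\frac1{\nu(\eta)}=2+e^\eta+e^{-\eta},\qquad
\frac1{\nu(\eta)}=\frac{\Phi(\eta)\Phi(-\eta)}{\Phi'(\eta)^2}
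=\int_0^\infty\!\!\int_0^\infty e^{\eta(s-t)-(s^2+t^2)/2}\,ds\,dt .$$
{\it Throughout the paper the link is one of these two.} In both cases $1/\nu$ is
the Laplace transform of a symmetric measure that is not concentrated at $0$.
Hence $\psi=-\nu'/\nu$ is odd with $\psi'>0$, and $1/\nu(\eta)=\varphi(\eta^2)$ for
a power series $\varphi$ with positive coefficients. Implied constants depend at
most on the link.

By the equivalence theorem (Kiefer and Wolfowitz, 1960), a design with nonsingular
$M$ is D-optimal if and only if
\begin{equation}\label{eq:KW}
\nu(\eta(x))\,f(x)'M^{-1}f(x)\le k+1\quad\mbox{for all }x\in[-1,1]^k,
\end{equation}
and equality then holds at its support points.

Consider a D-optimal boundary design. Let $x^\circ$ minimize $|\eta|$ on the cube,
and put $\eta^\circ=\eta(x^\circ)$ and $d_i=|\eta_i-\eta^\circ|$. For $0<t\le1$,
moving each $x^{(i)}$ to $x^\circ+t(x^{(i)}-x^\circ)$ gives a design with
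determinant
$$t^{2k}\,\Big|\sum_i p_i\,\nu\big(\eta^\circ+t(\eta_i-\eta^\circ)\big)f_if_i'\Big| .$$
Its logarithmic derivative at $t=1$ is nonnegative, so
$(k+1)\sum_i p_i\psi(\eta_i)(\eta_i-\eta^\circ)\le2k$. Since $\eta^\circ$ lies
between $0$ and $\eta_i$, we have
$\psi(\eta_i)(\eta_i-\eta^\circ)\ge d_i\psi(d_i)\ge\psi(1)(d_i-1)$. Therefore
$$\sum_i(k+1)p_id_i\le k+1+2k/\psi(1).$$

Now draw a set of $k+1$ support points with probability proportional to its term in
the Cauchy--Binet expansion of $|M|$. It contains the $i$th point with probability
$p_i\,\partial\log|M|/\partial p_i=(k+1)p_i$. So some nonsingular matrix $X$ with
$k+1$ rows $f_i'$ satisfies
$$\|X(\beta_0-\eta^\circ,\beta_1,\ldots,\beta_k)'\|_1\le k+1+2k/\psi(1).$$
The last step is the classical one for threshold weights (Muroga, Toda and Takasu,
1961). The determinant of $X$ is a nonzero multiple of $2^k$, and its cofactors are
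at most $k^{k/2}$ in absolute value by Hadamard's inequality. Cramer's rule gives
the following bound.

\begin{theorem}\label{thm:upper}
For every $k\ge1$, $\ \rho_k\le\{k+1+2k/\psi(1)\}\,(k/4)^{k/2}$.
\end{theorem}

\section{Boundary Designs with Prescribed Correlations}\label{sec:method}

A {\it sign vector} is a vector with entries $\pm1$. We look for boundary designs
on which $\eta=\pm c$, and treat $\eta/c$ as one more sign, with index $0$.

\begin{lemma}\label{lem:cert}
Let $a=(a_0,\ldots,a_k)'$ with $a_0\ne0$, and let
$\Lambda=\Diag\{\lambda_0,\ldots,\lambda_k\}$ with all $\lambda_i\ge0$ and
$\lambda_0>0$. Suppose a random sign vector $Z=(Z_0,\ldots,Z_k)'$ satisfies $a'Z=0$
and $E(ZZ')\Lambda v=v$ for all $v\perp a$. Let $c>0$ solve
$c\psi(c)=2\lambda_0/(k+1)$. Then the law of $(Z_1,\ldots,Z_k)$ multiplied by an
independent fair sign is D-optimal for
$$\beta=-(c/a_0)\,(0,a_1,\ldots,a_k)' .$$
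\end{lemma}

Note that $c$ is of exact order $k^{-1/2}$ when $\lambda_0\in[1/2,1]$.

\begin{example}
Let $\zeta_0$ be a fair sign. For $j=1,\ldots,J$, take new fair signs
$x_{j1},x_{j2}$ and put
$$x_{j3}=-\zeta_{j-1}x_{j1}x_{j2},\qquad
\zeta_j=(\zeta_{j-1}+x_{j1}+x_{j2}+x_{j3})/2 .$$
Each $\zeta_j$ is a sign, and $\zeta_0$ and the $x_{ji}$ are uncorrelated. Use the
$x_{ji}$ and $x_k=\zeta_J$ as $k=3J+1$ factors. Lemma~\ref{lem:cert} applies with
$Z_0=\zeta_0$ and $\Lambda=\Diag\{1,\ldots,1,0\}$. So this boundary design is
D-optimal for
$$\eta=c\Big\{2^Jx_k-\sum_{j=1}^J2^{j-1}(x_{j1}+x_{j2}+x_{j3})\Big\}.$$
With the logit link and $16$ factors, the largest slope is about $15.7$. The design
is of the type found by Yang, Zhang and Huang (2011), arranged so that the
unrestricted factor takes only the levels $\pm1$.
\end{example}

For larger slopes we need another choice of $\Lambda$. Suppose $a_*=\max_i|a_i|$ is
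attained at least three times. By continuity there is $\theta\in(0,1/(2a_*))$ such
that
\begin{equation}\label{eq:lambda}
\lambda_i=\frac{1+\sqrt{1-4\theta^2a_i^2}}2\quad\mbox{satisfy}\quad
\sum_{i=0}^k\lambda_i=k .
\end{equation}
Put $g=\theta\Lambda^{-1}a$. Then $1+g_i^2=1/\lambda_i$ and $g'\Lambda g=1$. Hence
\begin{equation}\label{eq:S}
S=\Lambda^{-1}-gg'
\end{equation}
is positive semidefinite with unit diagonal, $Sa=0$, and $S\Lambda v=v$ for
$v\perp a$. Any random sign vector with second moment matrix $S$ therefore meets
the conditions of Lemma~\ref{lem:cert}.

\begin{remark}
Equation~\eqref{eq:lambda} is the scalar equation in Theorem~2 of Tong, Volkmer and
Yang (2014), with $n=k+1$ and $v_i=a_i^2$. It gives an allocation there. Here it
gives the multipliers of the constraints $x_j^2\le1$.
\end{remark}

To realize \eqref{eq:S} we use groups of auxiliary factors. Fix $m=10^6$. For
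$N=2^L$ with $L\ge1$, a {\it register} consists of $6L+m$ coordinates with a weight
vector $w$. Each of the weights $1,2,4,\ldots,N/2$ occurs six times, on the
{\it low} coordinates. The weight $N$ occurs $m$ times, on the {\it top}
coordinates. Thus
\begin{equation}\label{eq:w}
mN^2\le w'w\le(m+2)N^2,\qquad \sum_{j\ {\rm low}}(w_j/N)^{1/2}<15 .
\end{equation}
The next lemma says that registers can represent given even integers while having
prescribed second moments.

\begin{lemma}\label{lem:reg}
Let $W$ be a random vector with finitely many values and nonsingular
$S_{WW}=E(WW')$. Let $R_1,\ldots,R_q$ be linear forms in $W$ whose values are even
integers of absolute value at most $(m-6)N$. Let $S$ be a positive semidefinite
extension of $S_{WW}$ to the coordinates of $q$ registers
$z=(z^{(1)},\ldots,z^{(q)})$. Put $B=S_{zW}S_{WW}^{-1}$ and $K=S_{zz}-BS_{Wz}$.
Assume that
\begin{itemize}
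\item[(i)] $S_{zz}$ has unit diagonal, and $S$ is invariant under permutations of
the top coordinates within each register;
\item[(ii)] $S$ annihilates the coefficient vector of each form $w'z^{(l)}-R_l$;
\item[(iii)] for every low coordinate $i$ and every value of $W$,
$$|(BW)_i|+\sum_{j\ {\rm low},\ j\ne i}|K_{ij}|^{1/2}\le1/9 .$$
\end{itemize}
Then there is a random sign vector $z$ such that $(W,z)$ has second moment matrix
$S$ and $w'z^{(l)}=R_l$ for all $l$.
\end{lemma}

Let $0<\delta\le1$. Call $u\in\mathbb R^n$ {\it $\delta$-admissible} if the
following holds for every $g\in[-\delta,\delta]^n$ with $g_i=g_j$ whenever
$u_i=u_j$: there is a random sign vector $y$ with
$$u'y\in\Z,\qquad E(y_iy_j)=-g_ig_j\quad(i\ne j).$$
One register turns such a congruence into an optimal design.

To see this, let $N\ge2\|u\|_1/\delta$ and $a=(2u',-w')'$. Split the vector $g$ of
\eqref{eq:S} into $g_y$ and $g_z$ accordingly, and let $g_*$ be the value of $|g_i|$
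at a top coordinate. Since $\sum_i(1-\lambda_i)=1$, we have $g_*^2\le1/(m-1)$. Also
$|g_i|\le g_*|a_i|/N$ for all $i$, so $\|g_y\|_1\le g_*\delta$. Admissibility gives
$y$ with second moment matrix $S_{yy}$ and $u'y\in\Z$.

We apply Lemma~\ref{lem:reg} with $W=y$ and $R_1=2u'y$, for which $|R_1|\le N$.
Conditions (i) and (ii) hold by construction. With
$\vartheta=g_y'\Lambda_yg_y\le1/2$, the matrix $S_{yy}$ is nonsingular and
$$B=-\frac{g_zg_y'\Lambda_y}{1-\vartheta},\qquad
K=\Lambda_z^{-1}-\frac{g_zg_z'}{1-\vartheta}.$$
By \eqref{eq:w}, the left side of (iii) is at most $2g_*^2+15\sqrt2\,g_*<1/9$. So
$S$ is realized by a random sign vector. Zeros may be appended to $a$, with
$\lambda_i=1$ and independent fair signs. This proves the following theorem.

\begin{theorem}\label{thm:close}
Let $u\in\mathbb R^n$ be $\delta$-admissible with $u_1\ne0$. Let $L\ge1$,
$N=2^L\ge2\|u\|_1/\delta$ and $k+1\ge n+6L+m$. Then $a=(2u',-w',0,\ldots,0)'$ meets
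the conditions of Lemma~\ref{lem:cert} with all $\lambda_i\in[1/2,1]$. In
particular, $\R_k$ contains a point with $\beta_0=0$ and
$\max_j|\beta_j|=cN/(2|u_1|)$.
\end{theorem}

\section{Boundary Designs with the Largest Slopes}\label{sec:slopes}

We now need an admissible $u$ whose first entry is nonzero but extremely small. The
rows of a Hadamard matrix of order $r$ have uncorrelated coordinates and generate a
lattice of index $r^{r/2}$. However, they satisfy many congruences with small
moduli, and we need one congruence with a large modulus. We first combine matrices
of nearly coprime orders, so that only $o(k/\log k)$ congruences remain. We then
join these in series, using one register for each.

In this section $k$ is sufficiently large, and
$$\tau=\lfloor\log k\rfloor,\qquad s=\tau^3,\qquad
r=\Big\lfloor\frac{k-k/\tau}{s\tau^2}\Big\rfloor .$$

\begin{lemma}\label{lem:orders}
There are Hadamard matrices $H_1,\ldots,H_s$ with orders
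$r_\sigma\in[r-r/\log r,\,r]$ such that
$\log\operatorname{lcm}(r_1,\ldots,r_s)\ge s\{\log r-O((\log\log r)^2)\}$.
\end{lemma}

Take $n=1+\tau^2\sum_\sigma r_\sigma$ coordinates. Those after the first are
labeled $(\sigma,i,\alpha)$, with $1\le\sigma\le s$, $1\le i\le r_\sigma$ and
$\alpha\in\{1,\ldots,\tau\}^2$. Fixing $\sigma$ gives a {\it block}. Fixing
$(\sigma,\alpha)$ gives a {\it fiber}, and the first coordinate is a fiber by
itself. Fixing $(\sigma,i)$ gives a {\it layer}, which is a $\tau\times\tau$ array.
The rows and columns of the layers are called {\it lines}.

Write $e_j$ for unit vectors. Let $\Lat\subset\Z^n$ be generated by $e_1$, by the
rows of each $H_\sigma$ placed on any one fiber of block $\sigma$, and by the
indicator vectors of the lines. The lines reduce the logarithm of the index only
slightly, and they supply the freedom needed to adjust correlations. List the
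$r\tau^2$ vectors
$$2\sum_{\sigma:\,r_\sigma\ge i}e_{(\sigma,i,\alpha)},\qquad
1\le i\le r,\quad\alpha\in\{1,\ldots,\tau\}^2,$$
and append zero vectors to obtain $\gamma_1,\ldots,\gamma_q$, where $q$ is the power
of $2$ in $(r\tau^2,2r\tau^2]$. Let $\Gamma$ be the matrix with these columns.

\begin{lemma}\label{lem:moments}
Let $\omega\in[1/4,1/3]$. Let $T$ be a symmetric matrix that is entrywise within
$k^{-7}$ of $\Diag\{(\omega/q)I_q,\,I_n\}$ and whose last $n$ diagonal entries are
$1$. Then $T$ is the second moment matrix of a random
$(t,x)\in\Z^q\times\{-1,1\}^n$ with $\|t\|_1\le2$ and $x-\Gamma t\in\Lat$.
\end{lemma}

Let $G_j$ be the subgroup of the finite group $\Z^n/\Lat$ generated by
$\gamma_1,\ldots,\gamma_j$, with $G_0=0$. Put $P_j=|G_j/G_{j-1}|$. Since
$\gamma_q=0$, the order of $G_q$ is $P=P_1\cdots P_{q-1}$.

The integer $\tau\times\tau$ arrays modulo their lines form a free abelian group of
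rank $(\tau-1)^2$. So block $\sigma$ contributes to $\Z^n/\Lat$ a direct summand of
order $r_\sigma^{r_\sigma(\tau-1)^2/2}$. The projection of $G_q$ to this summand
contains twice every element, and hence every element of odd order. Thus $P$ is
divisible by the odd part of each of these orders. The odd part of
$\operatorname{lcm}(r_1,\ldots,r_s)$ is at least $1/r$ times the whole, so
Lemma~\ref{lem:orders} gives
\begin{align}
\log P&\ge\frac{(\tau-1)^2}2\Big(r-\frac r{\log r}\Big)
\log\frac{\operatorname{lcm}(r_1,\ldots,r_s)}r\nonumber\\
&\ge\tfrac12k\log k-O\big(k(\log\log k)^2\big).\label{eq:P}
\end{align}

For $j<q$, consider the homomorphism $G_j\to\mathbb R/\Z$ that vanishes on $G_{j-1}$
and sends $\gamma_j$ to $1/P_j$. It extends to $\Z^n/\Lat$. Represent the extension
by a vector in $[0,1)^n$, and make this vector row $j+1$ of a $q\times n$ matrix
$U$. Let the first row of $U$ be $e_1'$. Then $U\Lat\subset\Z^q$ and $Ue_1=e_1$.
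Choose a $q\times q$ matrix $C\equiv U\Gamma\pmod 1$ with entries in $[0,1]$ such
that
$$C_{j+1,l}=0\quad(l<j),\qquad C_{j+1,j}=1/P_j .$$
Then $Ux-Ct\in\Z^q$ whenever $t\in\Z^q$ and $x-\Gamma t\in\Lat$.

Add $q$ registers with $k^{20}\le N<2k^{20}$, and write
$y=(x,z^{(1)},\ldots,z^{(q)})$. Its dimension is at most $k-k/\tau+O(k/\tau^2)$. Let
$H$ be a Hadamard matrix of order $q$, and put $A=\sqrt m\,NI_q-C$, recalling that
$\sqrt m=1000$. Define a linear map $y\mapsto t(y)$ by
\begin{equation}\label{eq:link}
(w'z^{(1)},\ldots,w'z^{(q)})'=2H\{A\,t(y)+Ux\}.
\end{equation}
Let $u$ be the coefficient vector of its last coordinate, so that $u'y=t_q(y)$.

\begin{lemma}\label{lem:adm}
The vector $u$ is $k^{-10}$-admissible, $\|u\|_1\le k$, and $0<|u_1|\le1/P$.
\end{lemma}

Apply Theorem~\ref{thm:close} with one further register, whose top weight lies
between $2k^{11}$ and $4k^{11}$. It has $O(\log k)$ coordinates, so at most $k$
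factors are used in all. The resulting slope is at least $ck^{11}P\ge P$. Together
with \eqref{eq:P} and Theorem~\ref{thm:upper}, this proves our main result.

\begin{theorem}\label{thm:main}
Under the main-effects logit or probit model on $[-1,1]^k$, as $k\to\infty$,
$$\log\rho_k=\tfrac12k\log k+O\big(k(\log\log k)^2\big).$$
The same holds if the supremum defining $\rho_k$ is restricted to $\beta_0=0$.
\end{theorem}

\section{Number of Pieces of the Region}\label{sec:pieces}

For prime moduli somewhat below $2^n$, admissible vectors are plentiful. The proof
uses the standard pairwise independence of random subset sums (see Impagliazzo and
Naor, 1996).

\begin{lemma}\label{lem:random}
Let $n$ be sufficiently large and let $P\le2^{n-1}/n^{10}$ be an odd prime. Then
$b/P$ is $n^{-2}$-admissible for at least half of the vectors
$b\in\{1\}\times\{0,\ldots,P-1\}^{n-1}$.
\end{lemma}

Each such $b$ gives a point of $\R_k$. We separate these points by enclosing each
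one in a surface on which no boundary design is optimal.

\begin{lemma}\label{lem:isolate}
Let $k$ be sufficiently large, and let $\beta^*$ be obtained from
Lemma~\ref{lem:cert} with all $\lambda_i\in[1/2,1]$. Suppose that its linear
predictor $\eta^*$ lies in $c\Z$ at every vertex, and that
$|\beta_k^*|=\max_j|\beta_j^*|\ge k^5$. Then every $\beta$ in the component of
$\R_k$ containing $\beta^*$ satisfies $\beta_k\ne0$ and
$$|\beta_k^*\beta_j/\beta_k-\beta_j^*|<c/4,\qquad j=1,\ldots,k-1 .$$
\end{lemma}

Take $n=k-\lceil20\log_2k\rceil$ and, by Bertrand's postulate, a prime $P$ between
$2^{n-3}/n^{10}$ and $2^{n-1}/n^{10}$. Take $2n^3\le N=2^L<4n^3$. For large $k$,
Theorem~\ref{thm:close} applies to every admissible $u=b/P$ of
Lemma~\ref{lem:random}. It gives a point $\beta^*\in\R_k$ with zero intercept and
slopes
$$c\,(-b_2,\ldots,-b_n,\ Pw'/2,\ 0,\ldots,0),$$
where $c$ may depend on $b$.

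Reorder the factors after the first $n-1$, in the same way for every $b$, so that a
top coordinate comes last. Since $w'z$ is even for every sign vector $z$,
Lemma~\ref{lem:isolate} applies with $\beta_k^*=cPN/2$. On the whole component of
$\beta^*$,
$$\Big|\frac{PN}2\cdot\frac{\beta_j}{\beta_k}+b_{j+1}\Big|<\frac14,
\qquad j=1,\ldots,n-1 .$$
The component therefore determines $b$. There are at least $P^{n-1}/2$ choices of
$b$, and we obtain the following theorem.

\begin{theorem}\label{thm:pieces}
Under the main-effects logit or probit model on $[-1,1]^k$, as $k\to\infty$, at
least $2^{k^2-O(k\log k)}$ connected components of $\R_k$ meet the hyperplane
$\beta_0=0$. In particular, both $\R_k$ and its section at $\beta_0=0$ have at least
this many components.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:pieces} limit how simple a criterion for $k$
factors can be. For fixed $\epsilon>0$ and large $k$, a slope exceeding
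$k^{(1/2-\epsilon)k}$ does not rule out an optimal boundary design. Any description
of $\R_k$ as a union of convex sets, or even of connected sets, needs at least
$2^{(1-o(1))k^2}$ of them. Both theorems concern exact optimality at specially
chosen coefficients. They do not estimate the volume of $\R_k$, and we do not prove
an upper bound on its number of components.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cert}}

After multiplying $Z$ by an independent fair sign, we may assume $E(Z)=0$. Put
$S=E(ZZ')$. The matrix $S\Lambda$ is a projection onto $a^\perp$, so
$\sum_i\lambda_i=\operatorname{tr}(S\Lambda)=k$. If $J:\mathbb R^k\to a^\perp$ is a
linear bijection and $Z=JV$, then $JE(VV')J'\Lambda J=J$, that is,
\begin{equation}\label{eq:inverse}
\{E(VV')\}^{-1}=J'\Lambda J .
\end{equation}
Take $Jx=(\eta(x)/c,x')'$. On the design we have $\eta=cZ_0$, so
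$M=\nu(c)\Diag\{1,E(VV')\}$. For $x$ in the cube,
$$\nu(c)f'M^{-1}f=1+\lambda_0\frac{\eta^2}{c^2}+\sum_{j=1}^k\lambda_jx_j^2
\le k+1+\lambda_0\Big(\frac{\eta^2}{c^2}-1\Big).$$
The choice of $c$ says that $(k+1)\nu(c)\varphi'(c^2)=\lambda_0/c^2$. Moreover,
$\varphi''\ge\varphi''(0)>0$ on $[0,\infty)$ and
$(\eta^2-c^2)^2\ge c^2(|\eta|-c)^2$. Taylor's theorem gives
\begin{equation}\label{eq:tangent}
k+1+\lambda_0\Big(\frac{\eta^2}{c^2}-1\Big)+\kappa(|\eta|-c)^2
\le(k+1)\frac{\nu(c)}{\nu(\eta)},
\end{equation}
where $\kappa=(k+1)\nu(c)c^2\varphi''(0)/2>0$. This proves \eqref{eq:KW}. \done

\subsection{Proof of Lemma~\ref{lem:reg}}

Take independent fair signs $\epsilon_{ij}$, independent of $W$, for the pairs
$i<j$ of low coordinates. On the low coordinates define
$$\mu=BW+\sum_{i<j}\epsilon_{ij}|K_{ij}|^{1/2}
\{e_i+\operatorname{sgn}(K_{ij})e_j\}.$$
Then $|\mu_i|\le1/9$, $E(\mu_iW')=S_{iW}$, and $E(\mu_i\mu_j)=S_{ij}$ for $i\ne j$.

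Given $(W,\mu)$, fill the low coordinates of each register six at a time, in
increasing order of weight. Before the weight $2^h$ is used, we arrange that $R_l$
minus the weighted sum so far is divisible by $2^{h+1}$. This holds for $h=0$. A sum
of six signs is $2$ or $0$ modulo $4$ according as their product is $1$ or $-1$. So
one value of the product makes the next remainder divisible by $2^{h+2}$. Draw the
six signs from the uniform law with that product, reweighted by
$$1+\sum_i\mu_iz_i+\sum_{i<j}\mu_i\mu_jz_iz_j\ \ge\ 1-\frac69-\frac{15}{81}>0,$$
where the sums run over these six coordinates. Under that uniform law, all products
of one to five distinct signs have mean zero. So the weight is a density and, given
everything drawn earlier, $z_i$ has mean $\mu_i$ and $z_iz_j$ has mean $\mu_i\mu_j$
for $i\ne j$. Hence $W$ and the low coordinates have the second moments in $S$.

The final remainder divided by $N$ is an even integer of absolute value at most
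$m$. Draw the top signs uniformly with this sum, independently for each register.
Then $w'z^{(l)}=R_l$. Each top sum is a linear function of $W$ and the low
coordinates, so by (ii) all second moments involving the top sums agree with $S$.
Under permutation invariance and a unit diagonal, these determine the second
moments involving individual top coordinates. By (i), those agree with $S$ too.
\done

\subsection{Proof of Lemma~\ref{lem:orders}}

There is a Hadamard matrix of order $p+1$ for each prime $p\equiv3\pmod4$ (Paley,
1933). By the prime number theorem for progressions, the number of these primes up
to $x$ is $\frac12\operatorname{li}(x)+O(x/\log^3x)$. So the interval contains at
least $r/(3\log^2r)$ Hadamard orders.

Choose the orders one at a time, and let $Q$ be the least common multiple of those
already chosen. It has at most $s\log_2r\le\log^5r$ prime divisors. With
$\epsilon=1/\log\log r$,
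$$\frac1r\sum_{j\le r}\gcd(j,Q)^\epsilon\le\sum_{d\mid Q}d^{\epsilon-1}
\le\prod_{p\mid Q}\frac1{1-p^{\epsilon-1}}
\le\prod_{2\le j\le1+\log^5r}\frac1{1-j^{\epsilon-1}}=(\log r)^{O(1)},$$
because $j^\epsilon\le e^6$ in the last product. Some Hadamard order $j$ in the
interval therefore has $\gcd(j,Q)^\epsilon\le(\log r)^{O(1)}$. Choosing it increases
$\log Q$ by at least $\log r-O((\log\log r)^2)$. \done

\subsection{Proof of Lemma~\ref{lem:moments}}

Let $h$ be a random sign vector with independent fibers. Its first coordinate is a
fair sign, and each fiber of block $\sigma$ is a uniformly chosen row of $H_\sigma$
times a fair sign. Then $h\in\Lat$. Any three coordinates in a fiber are
independent fair signs, by orthogonality and sign symmetry. Consequently:
\begin{itemize}
\item[($*$)] Given at most one coordinate of $h$ in each fiber, the other
coordinates have mean zero and are uncorrelated.
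\end{itemize}
By the {\it cross moments} of a law we mean the numbers $E(x_ax_b)$ for distinct
coordinates $a,b$. We construct laws of $x$ for three kinds of values of $t$, and
then mix them.

\medskip
{\it Case 1: $t=0$.} The law of $h$ has zero cross moments. The following laws are
also supported on $\Lat$. In each, either sign can be chosen, and all cross moments
not mentioned are zero.
\begin{itemize}
\item[(1a)] For $a,b$ in different fibers, reweight the law of $h$ by $1\pm h_ah_b$.
The cross moment at $(a,b)$ is $\pm1$.
\item[(1b)] For distinct $a,b$ in one fiber, take a line $\ell$ through $a$. It
meets each fiber at most once and does not contain $b$. If $h$ is constant on
$\ell$, replace that constant by $\pm h_b$. Products within $\ell$ are unchanged. By
($*$), the cross moment at $(a',b)$ is $\pm2^{1-\tau}$ for each $a'\in\ell$.
\item[(1c)] Make two fibers of one block equal or opposite. The cross moment is
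$\pm1$ at each pair in which these two fibers meet a layer.
\end{itemize}
Combining (1a) and (1b), we can contribute any amount $\epsilon$ to any single cross
moment, and nothing to the others, with total mass at most
$(2^{\tau-1}+\tau-1)|\epsilon|\le k|\epsilon|$.

\medskip
{\it Case 2: $t=e_j$.} Let $\mu$ be $0$ or $\pm1/3$ times a unit vector. We
construct a sign vector $x\in\gamma_j+\Lat$ with mean $\mu$. Call a layer
{\it special} if it meets the support of $\gamma_j$. It does so in one cell
$\alpha$, and each block has at most one special layer. Independently in each
special layer, choose one of three options, each with probability $1/3$:
\begin{itemize}
\item[(2a)] set $x=1$ at the cell $\alpha$;
\item[(2b)] set $x=-1$ at the other cells of its row;
\item[(2c)] set $x=-1$ at the other cells of its column.
\end{itemize}
Fill the rest of the layer with independent signs. A cell $a$ that an unchosen
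option would have set to $\epsilon$ gets mean $(3\mu_a-\epsilon)/2\in[-1,1]$. Any
other cell $a$ gets mean $\mu_a$. The three options concern disjoint sets, so every
cell $a$ of the layer has overall mean $\mu_a$.

From this array form a second one by subtracting $2$ at $\alpha$ and, under (2b) or
(2c), adding $2$ along the whole row or column, respectively. The second array
again consists of signs. Draw $h$ conditional on having the second arrays in the
special layers, and put $x=h$ outside those layers. Then $x-\gamma_j\in\Lat$. If
$\mu$ is supported outside the special layers, reweight by $1+\mu'x$. By ($*$), we
have $E(x)=\mu$ in all cases.

When $\mu=0$, nonzero cross moments occur only within a special layer, in a pattern
that depends only on $\alpha$. Mixtures of these laws have any mean $\mu$ with
$\|\mu\|_1\le1/3$, with cross moments within $6\|\mu\|_1$ of those for $\mu=0$.

\medskip
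{\it Case 3: $t=e_j\pm e_l$ with $j<l$.} The vector $\Gamma t$ has entries $0,\pm2$,
at most two of them nonzero in any fiber. Some value of $h$ therefore equals
$-\Gamma t/2$ on the support of $\Gamma t$. For this value, $x=h+\Gamma t$ is a sign
vector in $\Gamma t+\Lat$.

\medskip
{\it The mixture.} Recall that $n,q\le k$. First give mass $|T_{jl}|$ to a point of
Case~3 with the sign of $T_{jl}$, for each $j<l\le q$. This produces the required
$E(t_jt_l)$. It has total mass $O(k^{-5})$, and it contributes $O(k^{-6})$ to each
$E(t_j^2)$ and each $E(t_jx_a)$.

Next give $t=e_j$ the mass $\omega/q+O(k^{-6})$ that produces the required
$E(t_j^2)$. Use Case~2 with the mean $\mu$ that produces the required $E(t_jx)$.
Here $\|\mu\|_1=O(k^{-4})$.

Only the cross moments of $x$ remain. Up to entrywise errors $O(k^{-4})$, their
excess over the target is $\omega/q$ times the sum over $j$ of the cross moments in
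Case~2 with $\mu=0$. This excess is confined to pairs within a layer. For two given
fibers of a block it is the same in all layers, and its absolute value is at most
$\omega\tau^2/q\le\omega/r$. There are at most $s\tau^4/2\le r/2$ such pairs of
fibers, so laws (1c) cancel it with mass at most $1/6$. Laws (1a) and (1b) remove
the remaining errors with mass $O(k^2\cdot k\cdot k^{-4})$. The total mass used is
at most $1/3+1/6+o(1)$. Give the rest to $(0,h)$. \done

\subsection{Proof of Lemma~\ref{lem:adm}}

Matrix norms and matrix error terms refer to the operator norm. We have
$\|U\|,\|C\|\le k$, so all singular values of $A$ exceed $1$. Since $Ue_1=e_1$, we
have $u_1=-(A^{-1})_{q1}$. Deleting the first row and last column of $A$ leaves a
triangular matrix with diagonal $-1/P_1,\ldots,-1/P_{q-1}$. Hence
$|u_1|=1/(P\,|\det A|)\in(0,1/P]$.

The map $t(\cdot)$ is within $O(k^{-19})$ of the map
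$$t^0(y)=\frac{H^{-1}(w'z^{(1)},\ldots,w'z^{(q)})'}{2\sqrt m\,N},$$
which has norm at most $1$. In particular, $\|u\|_1\le k$.

Let $g$ be as in the definition of $k^{-10}$-admissibility. The matrix with unit
diagonal and off-diagonal entries $-g_ig_j$ is $I+O(k^{-19})$. Regard it as a second
moment matrix for $y$, and let $S$ be the resulting positive semidefinite matrix for
$(t(y),x,z)$. Then $S=S^0+O(k^{-19})$, where $S^0$ is obtained in the same way from
$I$ and $t^0$. On the coordinates $W=(t,x)$,
$$S^0_{WW}=\Diag\{(\omega/q)I_q,\,I_n\},\qquad
\omega=\frac{w'w}{4mN^2}\in[1/4,1/3].$$
Lemma~\ref{lem:moments} gives a random $W=(t,x)$ with second moment matrix $S_{WW}$.
The entries of
$$R=2H\{\sqrt m\,Nt+(Ux-Ct)\}$$
are even integers of absolute value at most $4\sqrt m\,N+2q(n+2)\le(m-6)N$.

We check the conditions of Lemma~\ref{lem:reg}. The top coordinates of a register
have equal entries in $u$, hence in $g$, which gives (i). Condition (ii) is
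\eqref{eq:link}. For (iii), note that $\|S^0\|=O(1)$ and
$\|(S^0_{WW})^{-1}\|\le4k$. So $B$ and $K$ are within $O(k^{-17})$ of the matrices
$B^0$ and $K^0$ computed from $S^0$. On register $l$,
$$B^0W=2\sqrt m\,N\,(Ht)_l\,w/(w'w),$$
and $K^0$ is block diagonal with blocks $I-ww'/(w'w)$. By \eqref{eq:w} and
$|(Ht)_l|\le2$, the left side of (iii) is at most
$2/\sqrt m+15/\sqrt m+o(1)<1/9$.

Lemma~\ref{lem:reg} now gives $z$ such that $y=(x,z)$ has the required second
moments and $w'z^{(l)}=R_l$ for all $l$. Comparison with \eqref{eq:link} shows that
$t(y)=t$. Hence $u'y=t_q\in\Z$. \done

\subsection{Proof of Lemma~\ref{lem:random}}

Choose $b$ uniformly. Let $V$ be the set of sign vectors $y$ with $y_1=1$ and
$b'y\equiv0\pmod P$, and put $D=2^{n-1}/P\ge n^{10}$. Each sign vector with $y_1=1$
belongs to $V$ with probability $1/P$. For two distinct such vectors these events
are independent, unless the vectors are opposite in all their other coordinates.

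For $F\subset\{2,\ldots,n\}$, the sum $\sum_{y\in V}\prod_{i\in F}y_i$ thus has
variance at most $2D$. Its mean is $D$ if $F$ is empty and $0$ otherwise. There are
at most $n^4$ sets with $|F|\le4$. By Chebyshev's inequality, with probability at
least $1/2$ all their sums are within $2n^2\sqrt D\le2D/n^3$ of their means. Fix
such a $b$.

Let $\chi(y)$ list the functions $1$ and $y_iy_j$, $i<j$, and let $G=E(\chi\chi')$
under the uniform law on $V$. It has unit diagonal, and its other entries are at
most $3/n^3$ in absolute value. So $G=I+O(1/n)$ as an operator on $\ell_1$. Let $d$
list the required moments $1$ and $-g_ig_j$. Then $\|d-e_1\|_1\le n^{-2}$, so
$\|G^{-1}d-e_1\|_1<1$ for large $n$. Therefore $\chi(y)'G^{-1}d$ is a positive
density on $V$, and under it $E(\chi)=d$. \done

\subsection{Proof of Lemma~\ref{lem:isolate}}

For $v=(v_*,v_0,v_1,\ldots,v_{k-1})'$ with $\|v\|_1\le c/4$, let $\beta(v)$ be the
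coefficient vector of
$$\eta=\frac{\eta^*+v_*+v_1x_1+\cdots+v_{k-1}x_{k-1}}{1-v_0/c}.$$
The inverse map is given by $1-v_0/c=\beta_k^*/\beta_k$,
$v_*=\beta_k^*\beta_0/\beta_k$ and $v_j=\beta_k^*\beta_j/\beta_k-\beta_j^*$. So the
open ball has an open image containing $\beta^*$, and the closed ball has a compact
image. It suffices to prove that $\beta(v)\notin\R_k$ when $\|v\|_1=c/4$.

Fix such a $v$. Put $\rho=|\beta_k^*|$ and
$$h(x)=(1,\eta/c,x_1,\ldots,x_{k-1})',\qquad\Delta=\eta-\eta^*=v'h .$$
Since $h$ is a nonsingular linear transform of $f$, D-optimal designs maximize the
determinant of $\widetilde M=E\{\nu(\eta)hh'\}/\nu(c)$.

Let $Z$ be the sign vector for $\beta^*$, taken with mean zero. Let $\Sigma$ be the
second moment matrix of $(1,Z_0,\ldots,Z_{k-1})$. Apply \eqref{eq:inverse} with
$a=(-c,\beta_1^*,\ldots,\beta_k^*)'$, parametrizing $a^\perp$ by its first $k$
coordinates. Since $|a_j/a_k|\le1$, this gives $\|\Sigma^{-1}\|\le k+1$, and also
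\begin{equation}\label{eq:form}
h'\Sigma^{-1}h=1+\lambda_0\frac{\eta^2}{c^2}+\sum_{j=1}^{k-1}\lambda_jx_j^2
+\lambda_k\Big(x_k+\frac\Delta{\beta_k^*}\Big)^2 .
\end{equation}

We first bound the determinant for boundary designs. At a vertex,
$|\Delta|\le\max(c,|\eta|)/4$. We claim that $|\Delta|\le\big||\eta|-c\big|$. If
$\eta^*=\pm c$, then $\eta$ has the same sign as $\eta^*$ and equality holds. If
$\eta^*=0$, then $|\Delta|=|\eta|\le c/4$. If $|\eta^*|\ge2c$, then
$|\eta|\ge8c/5$, so $|\eta|-c\ge3|\eta|/8\ge|\Delta|$. This proves the claim.

The number $\kappa$ in \eqref{eq:tangent} is bounded below by a positive constant,
because $\lambda_0\in[1/2,1]$. By \eqref{eq:tangent}, \eqref{eq:form} and the claim,
at every vertex
\begin{align*}
h'\Big(\Sigma^{-1}+\frac\kappa2vv'\Big)h
&\le(k+1)\frac{\nu(c)}{\nu(\eta)}-\frac\kappa2\Delta^2
+\frac{2|\Delta|}\rho+\frac{\Delta^2}{\rho^2}\\
&\le(k+1)\frac{\nu(c)}{\nu(\eta)}+O(\rho^{-2}).
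\end{align*}
Multiply by $\nu(\eta)/\nu(c)=O(1)$ and average over any boundary design. This
bounds the trace of $(\Sigma^{-1}+\kappa vv'/2)\widetilde M$ by $k+1+O(\rho^{-2})$.
Also $v'\Sigma v\ge\|v\|_1^2/(k+1)^2$, which is of order $k^{-3}$. The
arithmetic--geometric mean inequality, applied to the eigenvalues, gives a constant
$\kappa_1>0$ with
\begin{equation}\label{eq:loss}
\frac{|\widetilde M|}{|\Sigma|}\le\frac{1+O(\rho^{-2})}{1+\kappa v'\Sigma v/2}
\le1-\kappa_1k^{-3}.
\end{equation}

It remains to find a better design on the cube. Put $x_j=(1-1/\rho)Z_j$ for
$1\le j<k$, and choose $x_k$ so that $\eta(x)=cZ_0$. Then $|\Delta(x)|\le c/4$ and
$$\beta_k^*\{x_k-(1-1/\rho)Z_k\}=cZ_0/\rho-\Delta(x).$$
The right side has absolute value at most $1$, so $|x_k|\le1$. For this design,
$$|\widetilde M|/|\Sigma|=(1-1/\rho)^{2(k-1)}\ge1-2k^{-4},$$
which exceeds the bound \eqref{eq:loss} for large $k$. \done

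\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Alon, N. and V\~u, V. H. (1997). Anti-Hadamard matrices, coin weighing,
threshold gates, and indecomposable hypergraphs. {\it J. Combin. Theory Ser. A}
{\bf 79}, 133--160.
\item Atkinson, A. C. and Woods, D. C. (2015). Designs for generalized linear
models. arXiv:1510.05253.
\item Chernoff, H. (1953). Locally optimal designs for estimating parameters.
{\it Ann. Math. Statist.} {\bf 24}, 586--602.
\item Cox, D. R. (1988). A note on design when response has an exponential family
distribution. {\it Biometrika} {\bf 75}, 161--164.
\item H{\aa}stad, J. (1994). On the size of weights for threshold gates.
{\it SIAM J. Discrete Math.} {\bf 7}, 484--492.
\item Impagliazzo, R. and Naor, M. (1996). Efficient cryptographic schemes provably
as secure as subset sum. {\it J. Cryptology} {\bf 9}, 199--216.
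\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems.
{\it Canad. J. Math.} {\bf 12}, 363--366.
\item Muroga, S., Toda, I. and Takasu, S. (1961). Theory of majority decision
elements. {\it J. Franklin Inst.} {\bf 271}, 376--418.
\item Paley, R. E. A. C. (1933). On orthogonal matrices. {\it J. Math. and Phys.}
{\bf 12}, 311--320.
\item Sitter, R. R. and Torsney, B. (1995). Optimal designs for binary response
experiments with two design variables. {\it Statist. Sinica} {\bf 5}, 405--419.
\item Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal
factorial designs under generalized linear models. {\it Electron. J. Stat.}
{\bf 8}, 1322--1344. Theorem numbers refer to arXiv:1306.5289.
\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$
factorial experiments with binary response. {\it Statist. Sinica} {\bf 26},
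385--411.
\item Yang, M., Zhang, B. and Huang, S. (2011). Optimal designs for generalized
linear models with multiple design variables. {\it Statist. Sinica} {\bf 21},
1415--1430.
\end{list}

\end{document}
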